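\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ii}{\mathrm{i}}

\title{A Short Proof of the Log-Normal Approximation of Deep Gaussian Processes with Polynomial Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chernobrovkina and Gr\"unew\"alder approximate a Deep Gaussian Process with polynomial kernels by a power of its first layer times a signed log-normal variable. Their error bound rests on the Berry-Esseen Theorem with constant $0.56$. We give a short direct proof that uses neither this theorem nor a smoothing inequality: one elementary estimate of a characteristic function holds at all frequencies, and integrating it gives the result. The new bound is smaller and does not depend on the scales of the kernels. We also correct the exponents in the original statement, which have to be products of the degrees rather than sums.
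\end{abstract}

\section{Introduction}
A deep Gaussian process (DGP) is a prior obtained by composing independent Gaussian processes (GPs) \cite{DL13}. Such priors can degenerate as layers are added. For Gaussian kernels this was observed in \cite{DUV14} and proved for a range of bandwidths in \cite{DUN18}, and the critical bandwidth was recently found in \cite{KM26}. For polynomial kernels, Chernobrovkina and Gr\"unew\"alder \cite{CG25} describe the prior at each finite depth. They write the DGP as a product of powers of Gaussian variables, take logarithms, and apply the Berry-Esseen Theorem for non-identically distributed summands.

The difficulty of that proof lies in the theorem it quotes. Already with an unspecified constant, the Berry-Esseen Theorem calls for a smoothing inequality or Stein's method (see \cite{VER26} for both proofs). The constant $0.56$ is due to Shevtsova \cite{SHE10} and relies on refined Fourier estimates and numerical computation. In this paper, we replace all of this by a calculation of about a page. The squared modulus of the relevant characteristic function is a product of factors $(1+b^2)^{-1}$, and the inequality $\prod_j(1+x_j)\geq 1+\sum_j x_j$ for $x_j\geq0$ bounds it by one exponentially decaying function, whatever the depth and the degrees are. Plain Fourier inversion is then enough.

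The outcome is Theorem \ref{thm}. If $g_1$ has kernel $(xy+c)^{d_1}$ and $g_j$ has kernel $\sigma_j^2(xy)^{d_j}$ for $2\leq j\leq\ell$, then, for a normal variable $Y$ and a random sign $S$,
\[
\sup_{x,t\in\mathbb{R}} \bigl|\Pr(g_\ell\circ\ldots\circ g_1(x)\leq t)-\Pr(Se^Y(g_1(x))^{c_1}\leq t)\bigr|
\leq \frac13\Bigl(\sum_{j=2}^\ell c_j^2\Bigr)^{-3/2}\sum_{j=2}^\ell c_j^3,
\]
where $c_j=d_{j+1}\cdots d_\ell$ and $c_\ell=1$. This implies the bound of \cite[Thm 1]{CG25}, with $1/3$ in place of $0.56$.

One correction to that theorem is unavoidable. It is printed with $c_j=d_{j+1}+\ldots+d_\ell$, but exponents multiply under composition, and \textit{with sums the statement is false} (Appendix \ref{app:sums}). Our estimate holds for arbitrary positive integer exponents with $c_\ell=1$. It therefore covers the DGP itself, and also the product with summed exponents that the argument in \cite{CG25} actually treats.

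The reduction to a sum of logarithms and a random sign is taken from \cite{CG25}. The product formula in Section \ref{sec:prod} is classical; it represents the logarithm of a Gamma variable as a series of exponential variables \cite{GOR94}. For series of this kind, Veillette and Taqqu \cite[Thm 3.1]{VT10} bound the error of the normal approximation by the cubes of the weights, but they deduce this from the Berry-Esseen Theorem. Closest in method is Zhao \cite{ZHA26}, who combines Gamma products with inversion over all frequencies to obtain sharp asymptotics for log determinants, estimating low and high frequencies separately. Our contribution is the observation that a single estimate suffices here, uniformly in the weights and with a small constant.

Section \ref{sec:prelim} lists the three classical formulas that we quote. Section \ref{sec:prod} treats products of Gaussian variables, Section \ref{sec:dgp} passes to DGPs, and Section \ref{sec:disc} discusses the argument. The appendix concerns the correction and is not needed for the proof.

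\subsection{Preliminaries}\label{sec:prelim}
All GPs have mean zero and are taken with continuous sample paths, so that compositions are well defined. The law of such a process on $C(\mathbb{R})$ is determined by its kernel.

Throughout, \textit{the index $m$ runs over the odd positive integers}. We use Euler's formulas \cite[5.8.1, 4.36.2]{NIST}
\begin{equation}\label{eq:euler}
\Gamma(z)=\lim_{n\to\infty}\frac{n!\,n^z}{z(z+1)\cdots(z+n)}\quad(\operatorname{Re}z>0),
\qquad
\cosh\frac{\pi t}{2}=\prod_m\Bigl(1+\frac{t^2}{m^2}\Bigr).
\end{equation}
The coefficient of $t^2$ in the second formula gives $\sum_m m^{-2}=\pi^2/8$. We also note that
\[
\lambda:=\sum_m m^{-3}\leq 1+\frac1{27}+\frac12\int_3^\infty s^{-3}\,ds<1.07.
\]
The third formula is Fourier inversion \cite{GP51}: a continuous distribution function $F$ with characteristic function $f$ is given by the improper integral $F(y)=\frac12-\frac1\pi\int_0^\infty \operatorname{Im}(e^{-\ii ty}f(t))\,t^{-1}dt$. For two such distribution functions, subtraction yields
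\begin{equation}\label{eq:inv}
\sup_{y\in\mathbb{R}}|F_1(y)-F_2(y)|\leq\frac1\pi\int_0^\infty\frac{|f_1(t)-f_2(t)|}{t}\,dt.
\end{equation}

\section{Products of Powers of Gaussian Random Variables}\label{sec:prod}
Consider first a single factor $X\sim N(0,\sigma^2)$. The substitution $s=x^2/(2\sigma^2)$ in the Gaussian integral, followed by \eqref{eq:euler}, gives
\[
E(e^{\ii t\log|X|})=(2\sigma^2)^{\ii t/2}\,\frac{\Gamma((1+\ii t)/2)}{\Gamma(1/2)}
=\lim_{n\to\infty}(2\sigma^2n)^{\ii t/2}\prod_{m\leq 2n+1}\frac{1}{1+\ii t/m}.
\]
For real $b$ let $h(b)=\ii b-\log(1+\ii b)$, with the principal logarithm. Then
\begin{equation}\label{eq:h}
|e^{h(b)}|=(1+b^2)^{-1/2}
\qquad\text{and}\qquad
\Bigl|h(b)+\frac{b^2}{2}\Bigr|=\Bigl|\int_0^b\frac{\ii s^2}{1+\ii s}\,ds\Bigr|\leq\frac{|b|^3}{3}.
\end{equation}
The $m$-th factor of the product is $\exp(h(t/m)-\ii t/m)$, and $\frac12\log(2\sigma^2n)-\sum_{m\leq2n+1}1/m$ converges to $\mu=\log\sigma-(\gamma+\log2)/2$, where $\gamma$ is Euler's constant. Hence
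\begin{equation}\label{eq:cf}
E(e^{\ii t\log|X|})=\exp\Bigl(\ii\mu t+\sum_m h(t/m)\Bigr).
\end{equation}
By \eqref{eq:h} the exponent is $\ii\mu t-\pi^2t^2/16+O(|t|^3)$, so $\log|X|$ has mean $\mu$ and variance $\pi^2/8$.

\subsection{An Application of the Inversion Formula}
Now take finitely many independent variables $Y_j\sim N(0,\sigma_j^2)$ and weights $c_j>0$. Let $W=\sum_jc_j\log|Y_j|$, and let $Y$ be normal with the same mean and variance as $W$. We claim that
\begin{equation}\label{eq:key}
\sup_{y\in\mathbb{R}}|\Pr(W\leq y)-\Pr(Y\leq y)|\leq\frac23L,
\qquad\text{where } L=\Bigl(\sum_jc_j^2\Bigr)^{-3/2}\sum_jc_j^3.
\end{equation}
Multiplying all weights by a positive constant changes neither side, so assume that $\sum_jc_j^2=1$. By \eqref{eq:cf}, the characteristic functions of $W-E(W)$ and $Y-E(Y)$ at $t>0$ are $e^u$ and $e^v$, where
\[
u=\sum_{j,m}h(c_jt/m),\qquad v=-\frac12\sum_{j,m}(c_jt/m)^2.
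\]
The second part of \eqref{eq:h} gives $|u-v|\leq\lambda Lt^3/3$. The first part, together with $1+b^2\leq e^{b^2}$ and $\prod_j(1+x_j)\geq1+\sum_jx_j$, gives
\begin{equation}\label{eq:envelope}
e^v\leq|e^u|=\prod_m\prod_j\Bigl(1+\frac{c_j^2t^2}{m^2}\Bigr)^{-1/2}
\leq\prod_m\Bigl(1+\frac{t^2}{m^2}\Bigr)^{-1/2}
\leq\sqrt2\,e^{-\pi t/4},
\end{equation}
where the last step is \eqref{eq:euler} and $\cosh s\geq e^s/2$. Integrating the exponential function along the segment from $v$ to $u$ shows that $|e^u-e^v|\leq|u-v|\max(|e^u|,e^v)$. As $W$ and $Y$ have densities, \eqref{eq:inv} applies, and the left side of \eqref{eq:key} is at most
\[
\frac{\sqrt2\,\lambda L}{3\pi}\int_0^\infty t^2e^{-\pi t/4}\,dt=\frac{128\sqrt2}{3\pi^4}\,\lambda L<0.62\cdot1.07\,L<\frac23L.
\]
This proves \eqref{eq:key}.

\section{Distributions of Deep Gaussian Processes}\label{sec:dgp}
Let $g_1,\ldots,g_\ell$ be independent GPs with the kernels from the introduction. For independent standard normal $Z_1,\ldots,Z_{d_1+1}$, the binomial theorem shows that
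\begin{equation}\label{eq:g1}
\sum_{r=0}^{d_1}\binom{d_1}{r}^{1/2}Z_{r+1}\,x^{d_1-r}c^{r/2}
\end{equation}
is a GP with kernel $(xy+c)^{d_1}$, and so it has the law of $g_1$. Thus $g_1$ is almost surely a polynomial of this form, and the $Z_r$ can be read off from its coefficients. (If $c=0$, only $Z_1$ occurs, and we choose the others independently.) In the same way, almost surely $g_j(x)=Y_jx^{d_j}$ for all $x$ and $j\geq2$, where $Y_j=g_j(1)\sim N(0,\sigma_j^2)$. Layer $j$ raises everything before it to the power $d_j$, so by induction
\begin{equation}\label{eq:comp}
g_\ell\circ\ldots\circ g_1(x)=Q\,(g_1(x))^{c_1},
\qquad Q=\prod_{j=2}^\ell Y_j^{c_j},\qquad c_j=\prod_{r=j+1}^\ell d_r,
\end{equation}
and $Q$ is independent of $g_1$.

\subsection{Log-Normal Approximation for Polynomial Kernels}\label{sec:approx}
Define $W$, $Y$ and $L$ as in \eqref{eq:key} with $2\leq j\leq\ell$, so that $|Q|=e^W$. Let $S$ be a uniform random sign, with $S$, $Y$ and $(Z_1,\ldots,Z_{d_1+1})$ independent. Since $c_\ell=1$, replacing $Y_\ell$ by $-Y_\ell$ shows that $Q$ is symmetric, and $Se^Y$ is symmetric too. Every symmetric variable $V$ without atoms satisfies
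\begin{equation}\label{eq:sym}
\Pr(V\leq t)=\tfrac12+\tfrac12\sgn(t)\Pr(|V|\leq|t|).
\end{equation}
For non-zero real $z,t$ and $y=\log|t/z|$, we therefore get from \eqref{eq:key} that
\[
|\Pr(Qz\leq t)-\Pr(Se^Yz\leq t)|=\tfrac12|\Pr(W\leq y)-\Pr(Y\leq y)|\leq L/3.
\]
If $z=0$ or $t=0$, the left side vanishes. Integrating over $z$ with respect to the law of $(g_1(x))^{c_1}$ gives, by independence,
\begin{equation}\label{eq:final}
\sup_{x,t\in\mathbb{R}}\bigl|\Pr(Q(g_1(x))^{c_1}\leq t)-\Pr(Se^Y(g_1(x))^{c_1}\leq t)\bigr|\leq L/3.
\end{equation}
Finally, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
E(|\log|Y_j||^3)\geq(E(\log^2|Y_j|))^{3/2}\geq(\Var(\log|Y_j|))^{3/2}=(\pi^2/8)^{3/2}.
\end{equation}
This completes the proof of the following theorem: its first inequality is \eqref{eq:comp} combined with \eqref{eq:final}, and its second follows from \eqref{eq:jensen}.

\begin{theorem}\label{thm}
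Let $\ell\geq2$, let $d_1,\ldots,d_\ell$ be positive integers, and let $c\geq0$ and $\sigma_2,\ldots,\sigma_\ell>0$. Suppose that $g_1,\ldots,g_\ell$ are independent GPs on $\mathbb{R}$ with kernels $k_1(x,y)=(xy+c)^{d_1}$ and $k_j(x,y)=\sigma_j^2(xy)^{d_j}$ for $j\geq2$. Then $g_1$ has the form \eqref{eq:g1}, and $g_j(x)=Y_jx^{d_j}$ for $j\geq2$ with independent $Y_j\sim N(0,\sigma_j^2)$. Put $c_\ell=1$, $c_j=d_{j+1}\cdots d_\ell$ for $j<\ell$, and, for $j\geq2$,
\[
\sigma_{j,\log}^2=c_j^2\Var(\log|Y_j|),\qquad\rho_{j,\log}=c_j^3E(|\log|Y_j||^3).
\]
Let $S$ be uniform on $\{-1,1\}$ and
\[
Y\sim N\Bigl(\sum_{j=2}^\ell c_jE(\log|Y_j|),\ \sum_{j=2}^\ell\sigma_{j,\log}^2\Bigr),
\]
with $S$, $Y$ and $(Z_1,\ldots,Z_{d_1+1})$ independent. Then
\begin{align*}
&\sup_{x,t\in\mathbb{R}}\bigl|\Pr(g_\ell\circ\ldots\circ g_1(x)\leq t)-\Pr(Se^Y(g_1(x))^{c_1}\leq t)\bigr|\\
&\qquad\leq\frac13\Bigl(\sum_{j=2}^\ell c_j^2\Bigr)^{-3/2}\sum_{j=2}^\ell c_j^3
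\ \leq\ \frac13\Bigl(\sum_{j=2}^\ell\sigma_{j,\log}^2\Bigr)^{-3/2}\sum_{j=2}^\ell\rho_{j,\log}.
\end{align*}
\end{theorem}

The derivation of \eqref{eq:final} uses only that the $c_j$ are positive integers and that $c_\ell=1$. Both bounds thus also hold for $Q(g_1(x))^{c_1}$ with the summed exponents of \cite{CG25}, although this variable is then in general not the DGP.

\paragraph{Example ($d_2=\ldots=d_\ell=d$):}
For $d=1$ all $c_j$ equal one, and the error is at most $1/(3\sqrt{\ell-1})$ for every choice of the $\sigma_j$. For $d=2$ we have $c_j=2^{\ell-j}$, and the first bound tends to $\sqrt3/7\approx0.25$. In this case the error itself does not tend to zero (Appendix \ref{app:quad}); the rate $\ell^{-1/2}$ reported for it in \cite{CG25} comes from the summed exponents. For any $d$, if all $\sigma_j$ equal $\sigma$, the median of $e^Y$ is $\exp(\mu\sum_{j\geq2}c_j)$. It tends to zero for $\sigma<\exp((\gamma+\log2)/2)$ and to infinity for $\sigma>\exp((\gamma+\log2)/2)$, which is the threshold found in \cite{CG25}.

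\section{Discussion}\label{sec:disc}
Fourier proofs of the general Berry-Esseen Theorem need smoothing because an arbitrary characteristic function may have zeros and may fail to decay. Neither happens for $\log|X|$. The cubic estimate \eqref{eq:h} holds on the whole line, and \eqref{eq:envelope} says that spreading the variance over several layers can only decrease the modulus of the characteristic function. This is why no frequency cut-off appears, and why a dominant layer needs no separate treatment.

The proof also never evaluates a third moment. As in \cite{CG25}, the $\rho_{j,\log}$ are uncentered moments, whereas the Berry-Esseen Theorem involves centered ones, so a proof through that theorem has to compare the two. Here the distinction is immaterial, since the lower bound in \eqref{eq:jensen} holds for both.

The argument does depend on the product form \eqref{eq:comp}. If the later layers have kernels $(xy+c)^d$ with $c>0$, this form is lost, and our method gives no information.

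\appendix
\section{Further Results on the Exponents}

\subsection{A Counterexample for Summed Exponents}\label{app:sums}
Take $c=0$, $x=1$, $d_1=\ldots=d_\ell=1$ and $\sigma_2=\ldots=\sigma_\ell=\sigma$, where $\sigma$ is chosen so that $\mu=1$. The value of the DGP is $G=Z_1Y_2\cdots Y_\ell$, and $\log|G|$ has mean and variance $O(\ell)$. The exponents printed in \cite[Thm 1]{CG25} are $c_j=\ell-j$ for $j<\ell$ and $c_\ell=1$. With these, the approximation is $A=Se^YZ_1^{\ell-1}$, and $\log|A|$ has mean $\ell^2/2+O(\ell)$ and variance $O(\ell^3)$.

For $t=\exp(\ell^2/4)$, Chebyshev's inequality gives $\Pr(|G|\leq t)\to1$ and $\Pr(|A|\leq t)\to0$ as $\ell\to\infty$. By \eqref{eq:sym},
\[
\Pr(G\leq t)-\Pr(A\leq t)\to1/2.
\]
The printed bound, however, is a fixed multiple of $(\sum_{j\geq2}c_j^2)^{-3/2}\sum_{j\geq2}c_j^3=O(\ell^{-1/2})$. It therefore fails for all large $\ell$.

\subsection{The Case $d_2=\ldots=d_\ell=2$}\label{app:quad}
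Let $G$ and $A$ now be the DGP and the approximation of Theorem \ref{thm} at $x=1$, with $c_j=2^{\ell-j}$. The variables $\log|G|$ and $\log|A|$ have the same mean. Subtract this mean and divide by $2^{\ell-1}$. As $\ell\to\infty$, the resulting variables converge in distribution, and by \eqref{eq:cf} the limits have characteristic functions
\[
\varphi(t)\prod_{r\geq1}\prod_m e^{h(2^{-r}t/m)}
\qquad\text{and}\qquad
\varphi(t)\prod_{r\geq1}\prod_m e^{-(2^{-r}t/m)^2/2},
\]
where $\varphi(t)=\exp(\sum_mh(t/m))\neq0$. For $t\neq0$ the first has strictly larger modulus, because $1+b^2<e^{b^2}$ for $b\neq0$. The limit laws differ, so $\sup_y|\Pr(\log|G|\leq y)-\Pr(\log|A|\leq y)|$ has a positive lower limit. By \eqref{eq:sym}, so does the error in Theorem \ref{thm}.

\end{document}
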